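# Dimension-Free Bounds on the Maximum Stable Delay of Spring–Dashpot Contact Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how late the contacts of a multi-body system can be detected before its motion fails to come to rest. Contacts are frictionless springs with dashpots. We assume that in every mode the damping is at least $\beta$ times the stiffness, and that contact frequencies are at most $\omega$. The following bounds are to leading order for light damping and do not involve the number of bodies. With flat contacts, all delays up to $\sqrt{\beta/\omega}$ preserve stability, and this is optimal within a factor $\sqrt\pi$. Conversely, in every bounded polyhedral assembly with sufficiently weak other forces, a closed orbit exists once the delay exceeds the thresholds of the individual contacts. For identical contacts, boundedly many per body, a planar computation thus gives the maximum stable delay of such an assembly within a constant factor. With round contacts the square-root law fails: the largest delay that is safe for all bounded motions of contact frequency at most $\omega$ is asymptotic to $4\beta/\sqrt3$. No transversality or genericity is assumed.

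## I. Introduction

A simulator learns that two bodies touch only after they have begun to overlap. The contact spring is then switched on already compressed, and energy is created. If the dashpots do not remove this energy, the simulated bodies move forever. The tolerance of event detection must prevent this, also in models with far too many modes to enumerate.

Legat, Gomes, Karalis, Jungers, Navarro-López and Vangheluwe [1] call the largest admissible tolerance the *Maximum Stable Delay* (MSD). They characterize it by closed orbits for a class of planar two-mode systems, and compute it for one bouncing ball. They name colliding multi-body systems as an application, and leave open the estimation of the MSD in higher dimension.

**Contributions.** We give such estimates for spring–dashpot systems with any number of bodies and contacts, under a damping assumption (Section III). Grazing, missed, simultaneous and accumulating events are all allowed. Section IV contains three results.

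1. For flat contacts, we prove an explicit square-root lower bound on the MSD (Theorem 1).
2. For every bounded polytope of contact-free configurations, with weak enough other forces, we construct closed orbits from the planar thresholds of the contacts (Theorem 3).
3. For round contacts, we prove a linear lower bound (Theorem 2). Its constant $4/\sqrt3$ is asymptotically optimal among motions of a given contact frequency (Theorem 4).

Section V draws the consequences. The planar threshold has the right order of magnitude for polyhedral assemblies of any size. For round bodies, it can be too large by an arbitrary factor.

**Related Work.** Lyapunov approximations of the MSD for two affine modes appear in [2]. Closed-orbit criteria depend on low dimension: see the Poincaré–Bendixson theorem of [3] and the higher-dimensional counterexample of [4].

In haptics, late switching is a known source of energy [6]. The passivity condition of Colgate and Schenkel [5] bounds the sampling period by a multiple of damping over stiffness, and relies on physical damping that acts at all times. Here the contacts may be the only source of dissipation, and their dashpots are delayed along with their springs.

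Usual step-size rules for the discrete element method [7], [8] come from linear stability with a frozen set of contacts. A recent bound for nonlinear contact laws is given in [9]. These rules concern the integrator, whereas we concentrate on the detection of events.

Three of our tools are classical: adding a cross term to the energy (see, e.g., [10]), closing a recurrent trajectory by controllability (in the spirit of [11]), and unfolding a billiard trajectory [12]. The new step is to bound the energy created by all late contacts together, with constants independent of their number.

## II. Motivating Example: One Impact and Many

Let $y$ be the penetration of a ball into a wall. Suppose that the ball arrives with unit speed and that the contact is detected after a delay $\tau$. The contact phase is then
$$\ddot y+\beta_1\omega_1^2\dot y+\omega_1^2y=0,\qquad y(0)=\tau,\quad \dot y(0)=1,\tag{1}$$
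and it ends when $y=0$. Assume $\zeta=\beta_1\omega_1/2\in(0,1)$, and put $\nu=\sqrt{1-\zeta^2}$ and $s=\omega_1\tau$. Solving (1) gives the exit speed
$$r(\tau)=\sqrt{1+2\zeta s+s^2}\;\exp\Big(-\frac{\zeta}{\nu}\Big(\pi-\arctan\frac{\nu s}{1+\zeta s}\Big)\Big).$$
This function is continuous, strictly increasing and unbounded, and $r(0)<1$. We call the solution $\sigma_1$ of $r(\sigma_1)=1$ the *elastic delay* of the contact. Taking logarithms gives
$$\sigma_1\le\frac{\sqrt{e^{2\pi\zeta/\nu}-1}}{\omega_1},\qquad \sigma_1\sim\sqrt{\frac{\pi\beta_1}{\omega_1}}\quad\text{as }\zeta\to0.\tag{2}$$

A ball bouncing under gravity has a closed orbit whenever delays up to some $H>\sigma_1$ are allowed. Indeed, at a large impact speed gravity is a small perturbation of (1). The ball then leaves more slowly than it arrived for $\tau=0$, and faster for $\tau=H$. Some intermediate delay makes the two speeds equal.

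With several bodies, impacts cannot be examined one at a time. A contact of stiffness $k$ that is switched on at depth $d$ creates the energy $kd^2/2$. Neighbouring bodies may then stop the penetration abruptly and release it slowly, so that its dashpot dissipates almost nothing. A delayed contact is therefore not a passive element, however small the delay.

Our **research question** is whether the elastic delay of one contact still governs the stability of an assembly of arbitrarily many bodies.

## III. Problem Formulation

We write $a_+=\max(a,0)$.

**Definition 1 (Contact system).** A contact system $\mathcal S$ has a configuration $q\in\mathbb R^n$, a mass matrix $M\succ0$, and $p$ contacts. Contact $i$ has a stiffness $k_i>0$, a relaxation time $\beta_i\ge0$, a relative position $x_i=B_iq-c_i$ with $B_i\neq0$, and a penetration $y_i=\gamma_i(x_i)$. It is of one of two kinds:

- *flat*: $x_i$ is a scalar and $\gamma_i(x)=x$;
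- *round*: $x_i$ is a vector and, for some radius $R_i>0$,
$$\gamma_i(x)=\begin{cases}(R_i^2-|x|^2)/(2R_i),&|x|\le R_i,\\ R_i-|x|,&|x|\ge R_i.\end{cases}$$

In mode $m\in\{0,1\}^p$, the dynamics are
$$M\ddot q=-\nabla U_0(q)-\nabla\Psi(\dot q)-\sum_i m_ik_i(y_i+\beta_i\dot y_i)\nabla y_i(q).\tag{3}$$
Here $U_0$ is $C^2$, $\Psi$ has a locally Lipschitz gradient, and $\Psi(0)=0$.

The potential $U_0$ accounts for gravity and structural elasticity, and $\Psi$ for drag and structural damping. A round contact models two balls, or a ball and a fixed peg. Its penetration agrees with the geometric overlap to first order. For both kinds, $\gamma_i$ is concave and $|\nabla\gamma_i|\le1$.

Let $\chi_i=1$ if $y_i>0$, and $\chi_i=0$ otherwise. Exact detection means $m_i=\chi_i$. As in [1], a delayed transition must be taken within time $H$, unless the state has crossed back in the meantime.

**Definition 2 (Delayed system).** A *trajectory* of $\mathcal S_H$ is a solution of (3) on $[0,\infty)$, with $\dot q$ locally absolutely continuous and $m$ measurable, that satisfies the following for each $i$. Let $I$ be a maximal interval on which $y_i\ne0$.

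- If $I$ begins at a zero $a$ of $y_i$, there is $\tau\in[0,H]$ such that $m_i=1-\chi_i$ on the *window* $I\cap(a,a+\tau)$, and $m_i=\chi_i$ on the rest of $I$.
- If $0\in I$, then $m_i=\chi_i$ on $I$.

Every event has its own delay. The value of $m_i$ where $y_i=0$ is immaterial, since $\dot y_i=0$ almost everywhere on that set.

**Assumption 1.** The total potential $U=U_0+\frac12\sum_ik_i(y_i)_+^2$ tends to infinity with $|q|$. There are a constant matrix $K\succeq0$ with $\nabla^2U_0\preceq K$ and a number $\beta>0$ such that, for all $q$, $v$ and all modes $m$,
$$v\cdot\nabla\Psi(v)+\sum_i m_i\beta_ik_i(\nabla y_i\cdot v)^2\ \ge\ \beta\Big(v\cdot Kv+\sum_i m_ik_i(\nabla y_i\cdot v)^2\Big).\tag{4}$$

Inequality (4) says that in each mode the damping is at least $\beta$ times the stiffness. Suppose, for instance, that $U_0$ is linear, that $v\cdot\nabla\Psi(v)\ge0$, and that all $\beta_i>0$. Then (4) holds with $K=0$ and $\beta=\min_i\beta_i$. In particular, $\Psi=0$ is allowed.

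**Definition 3 (Frequency).** A set $S$ of contacts has *frequency at most $\omega$* if
$$\sum_{i\in S}k_i|B_iv|^2\le\omega^2\,v\cdot Mv\quad\text{for all }v.$$
The *system* has frequency at most $\omega$ if the set of all its contacts does. A *trajectory* has frequency at most $\omega$ if, at every time, the set of contacts with $y_i>0$, or with $y_i<0$ and $m_i=1$, does. Given $\omega$, we put
$$\delta=\omega\max(\beta,\beta_1,\dots,\beta_p).$$

The smallest frequency bound for a system is obtained from one symmetric eigenvalue problem. It does not involve $K$. Light damping means that $\delta$ is small.

A trajectory is *bounded* if $(q,\dot q)$ is bounded. It *comes to rest* if it is bounded, $\dot q\to0$ and $\nabla U(q)\to0$. A *closed orbit* is a nonconstant periodic trajectory. We call $\mathcal S_H$ *stable* if all its trajectories come to rest.

**Problem 1.** Estimate $\sigma(\mathcal S)=\sup\{H\ge0:\mathcal S_H\text{ is stable}\}$, with constants independent of $n$ and $p$.

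When $U$ has a single critical point, [1] asks instead that the equilibrium be globally asymptotically stable (GAS). Our bounds hold for that definition too.

## IV. Orbits and Stability

We first prove stability below a threshold, and then construct closed orbits.

### A. Stability

Fix a system satisfying Assumption 1 and a trajectory of frequency at most $\omega$. Up to and including Proposition 2, we use units in which
$$M=I,\qquad \omega=1,\qquad k_i=1.$$
They are obtained by changing coordinates linearly, rescaling time, and then multiplying $x_i$ and $R_i$ by $\sqrt{k_i}$. In these units $\beta,\beta_i\le\delta$.

Restrict the trajectory to an interval $[0,t]$, write $[F]=F(t)-F(0)$, and set
$$A^2=\int_0^t|\ddot q|^2,\qquad Y^2=\int_0^t\Big(\dot q\cdot K\dot q+\sum_im_i\dot y_i^2\Big),$$
$$\Delta=\int_0^t\Big(\dot q\cdot\nabla\Psi(\dot q)+\sum_i\beta_im_i\dot y_i^2\Big).$$
The quantity $\Delta$ is the dissipated energy, and (4) gives $\Delta\ge\beta Y^2$.

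An *entry* is a component $I$ of $\{y_i>0\}\cap[0,t]$ that begins at a zero $a$ of $y_i$. Let $\tau\le H$ be the length of its window within $[0,t]$, and put $d=y_i(a+\tau)$ and $u=\dot y_i(a+\tau)_+$. Summing over all entries of all contacts, we define
$$D_1=\sum d^2,\qquad D_2=\sum d\,u.$$
Both sums are finite, since $d\le\tau\max|\dot y_i|$ and $\sum\tau\le pt$.

We follow the energy $E$ and a cross term $W$:
$$E=\tfrac12|\dot q|^2+U(q),\qquad W=\dot q\cdot\nabla U(q)+\Psi(\dot q).$$

**Lemma 1.** We have
$$[E]\le-\Delta+\tfrac12D_1,\qquad [W]\le Y^2-A^2+D_2+HYA+A\sqrt{\delta\Delta}.$$

The second inequality addresses the difficulty of Section II. Stopping a contact abruptly takes acceleration, and the total acceleration is paid for by dissipation somewhere in the assembly. It remains to bound $D_1$ and $D_2$ by $Y$ and $A$.

**Lemma 2.** If all contacts are flat and $H<1$, then, with $Z=Y^2+A^2+|\dot q(t)|^2$,
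$$D_1\le\frac{H^2Z}{1-H},\qquad D_2\le\frac{HZ}{1-H}.$$

A round contact can begin and end without any acceleration, so Lemma 2 does not extend to it. Over a short time, however, its penetration is a parabola up to an error controlled by $A$. An extremal problem for parabolas gives the constant
$$\lambda=\sqrt3/2.$$

**Lemma 3.** For any mixture of flat and round contacts,
$$D_1\le H\big(\sqrt\lambda\,Y+28HA+\sqrt H\,|\dot q(t)|\big)^2,\qquad D_2\le\big(Y+28HA+\sqrt H\,|\dot q(t)|\big)^2.$$

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Suppose that either

(i) all contacts are flat, $\delta\le1$ and $H\le\sqrt\beta/(1+5\sqrt\delta)$; or

(ii) $\delta<1/C_0$ and $H\le(2/\lambda)\,\beta\,(1-C_0\delta)$.

Then there are $\varepsilon\in(0,\beta]$, $c>0$ and $\kappa\ge0$, depending only on $\beta,\delta,H$ and satisfying $\kappa+\varepsilon^2/2\le3/8$, such that $L=E+\varepsilon W$ obeys
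$$L(t)+c\,(Y^2+A^2)\le L(0)+\kappa|\dot q(t)|^2\quad\text{for all }t\ge0.\tag{5}$$

**Proposition 2.** Under either hypothesis of Proposition 1:

(a) every bounded trajectory of $\mathcal S_H$ of frequency at most $\omega$ comes to rest;

(b) if the system has frequency at most $\omega$, then $\mathcal S_H$ is stable. If moreover $U$ has a single critical point, then the equilibrium is GAS.

We now return to the original units.

**Theorem 1 (Flat contacts).** Let $\mathcal S$ satisfy Assumption 1 and have only flat contacts. If $\delta\le1$ and
$$H\le\frac{1}{1+5\sqrt\delta}\sqrt{\frac\beta\omega},$$
then conclusions (a) and (b) of Proposition 2 hold.

**Theorem 2 (Flat and round contacts).** Let $\mathcal S$ satisfy Assumption 1. If $\delta<1/C_0$ and
$$H\le\frac{4}{\sqrt3}\,\beta\,(1-C_0\delta),$$
then conclusions (a) and (b) of Proposition 2 hold.

*Proof of Theorems 1 and 2.* The change of units preserves Assumption 1 and $\delta$, and replaces $H$ and $\beta$ by $\omega H$ and $\omega\beta$. The two hypotheses become (i) and (ii) of Proposition 1. ∎

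### B. Closed orbits

Let the contacts be flat. Contact $i$ alone obeys (1) with relaxation time $\beta_i$ and frequency $\omega_i=(k_iB_iM^{-1}B_i^{\mathsf T})^{1/2}$. Let $\sigma_i$ be its elastic delay.

**Assumption 2.** The contacts are flat, the hyperplanes $\{y_i=0\}$ are distinct, and $0<\beta_i\omega_i<2$. The polytope $\Pi=\{q:y_i\le0\text{ for all }i\}$ is bounded and has nonempty interior.

In coordinates with $M=I$, slow motion in $\Pi$ is close to a billiard. At each collision, the delay selects a *restitution* $r$, and the normal velocity is multiplied by $-r$. We do not need a periodic orbit of the elastic billiard, because arbitrarily small changes of the restitutions produce one.

**Lemma 4.** Under Assumption 2, for every $\rho>0$ there are a state $z^*\in\operatorname{int}\Pi\times(\mathbb R^n\setminus\{0\})$, a time $T^*>0$, an integer $N$ and a vector $r^*\in(1-\rho,1+\rho)^N$ with the following properties.

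1. The billiard trajectory from $z^*$ with successive restitutions $r^*$ returns to $z^*$ at time $T^*$. It makes $N$ transversal collisions, each on a single hyperplane.
2. The state $G(r)$ reached from $z^*$ at time $T^*$ with restitutions $r$ defines a submersion at $r^*$.

**Theorem 3.** Under Assumption 2, for every $H>\max_i\sigma_i$ there is $\eta>0$, independent of $U_0$ and $\Psi$, such that $\mathcal S_H$ has a closed orbit whenever
$$|\nabla U_0(q)|+|\nabla\Psi(v)|\le\eta\quad\text{for }\operatorname{dist}(q,\Pi)\le1,\ |v|\le1.$$
In particular, this holds when $U_0=\Psi=0$.

*Proof.* Take $M=I$. For small $\rho$, each restitution in $(1-\rho,1+\rho)$ is realized in (1), at each contact, by a delay in $(0,H)$ that depends continuously on it. Apply Lemma 4 and write $z^*=(q^*,v^*)$. Choose a small closed $2n$-dimensional disc $\mathcal D\subset(1-\rho,1+\rho)^N$, centred at $r^*$, that $G$ maps diffeomorphically onto a neighbourhood of $z^*$.

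Let $\epsilon>0$ be small and put $\eta=\epsilon^3$. For $r\in\mathcal D$, start (3) at $(q^*,\epsilon v^*)$. Use the delays corresponding to $r$ when contacts begin, and no delay when they end. Let $G_\epsilon(r)$ be the value of $(q,\dot q/\epsilon)$ at time $T^*/\epsilon$.

In the slow time $\epsilon t$, the acceleration between impacts is $O(\epsilon)$. Once a contact is switched on, $y_i/\epsilon$ solves the equation in (1) with a forcing $O(\epsilon^2)$, so it returns to zero transversally after a bounded time. The configuration moves by $O(\epsilon)$ during an impact, so no other contact is met. Hence $G_\epsilon$ is continuous, and it converges to $G$ as $\epsilon\to0$, uniformly over $\mathcal D$ and over the admissible forces.

By invariance of the Brouwer degree, $G_\epsilon(r)=z^*$ has a solution for small $\epsilon$. Repeating its delays gives a closed orbit. ∎

For round contacts, much smaller delays suffice, because a glancing encounter can be much shorter than a head-on impact.

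**Lemma 5.** There are absolute constants $C,\delta_0>0$ with the following property. Consider a unit mass in the plane and a fixed round peg with $R_1=1$, $k_1=\omega^2$ and $\beta_1=\beta$, with no other forces and $0<\delta=\omega\beta\le\delta_0$. For every large $N$, some encounter preserves the speed and turns the velocity through the angle $2\pi/N$. Its entry delay is at most $\frac{4}{\sqrt3}\beta(1+C\delta^2)$, its exit delay is zero, and its penetration tends to zero as $N\to\infty$.

**Theorem 4.** Let $0<\delta=\omega\beta\le\delta_0$ and $H\ge\frac4{\sqrt3}\beta(1+C\delta^2)$. There is a system satisfying Assumption 1, with all $\beta_i=\beta$, for which $\mathcal S_H$ has a closed orbit of frequency at most $\omega$. It consists of one ball in a planar box with finitely many fixed round pegs.

*Proof.* Take the encounter of Lemma 5. Place a rigid copy of it at each vertex of a regular $N$-gon, with its incoming and outgoing lines along the adjacent sides. If the polygon is large enough, the copies are disjoint and the segments joining them meet no peg. The resulting trajectory is periodic and involves one contact at a time. Four distant walls make $U$ tend to infinity with $|q|$. ∎

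## V. Results

We first apply Theorems 1 and 3 to a given assembly. Suppose that $M$ is block diagonal, with one block for each body. A body *takes part* in contact $i$ if $x_i$ depends on its coordinates.

**Corollary 1.** Let Assumption 2 hold, with $U_0=\Psi=0$, and with $\omega_i=\omega_1$ and $\beta_i=\beta$ for all $i$. Suppose that each body takes part in at most $z$ contacts, and that $\delta=\sqrt z\,\omega_1\beta\le1$. Then
$$\frac{1}{z^{1/4}(1+5\sqrt\delta)}\sqrt{\frac{\beta}{\omega_1}}\ \le\ \sigma(\mathcal S)\ \le\ \sigma_1.$$
The ratio of the two bounds is $(1+o(1))\sqrt\pi\,z^{1/4}$ as $\delta\to0$, uniformly in the number and arrangement of the bodies.

*Proof.* Since $\Pi$ is bounded, $U$ tends to infinity with $|q|$, so Assumption 1 holds. By the Cauchy–Schwarz inequality, $k_i(B_iv)^2\le\omega_1^2\sum_j v_j\cdot M_jv_j$, where $j$ runs over the bodies in contact $i$. Summing over $i$ shows that the system has frequency at most $\sqrt z\,\omega_1$. Apply Theorems 1 and 3, and then (2). ∎

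For example, take a row of beads with some clearance between two walls, so that $z=2$. Let every contact have $\omega_1=10^3\,\mathrm{s}^{-1}$ and $\beta=10^{-5}\,\mathrm s$. Then, for any number of beads,
$$52\ \mu\mathrm s\le\sigma(\mathcal S)\le179\ \mu\mathrm s.$$

A general-purpose simulator needs a tolerance that works without knowledge of the geometry. Consider all systems satisfying Assumption 1 with $\beta_i=\beta$ for all $i$. Let $\sigma_{\rm round}(\beta,\omega)$ be the supremum of the $H$ for which, in all of them, every bounded trajectory of frequency at most $\omega$ comes to rest. Define $\sigma_{\rm flat}(\beta,\omega)$ in the same way, allowing only flat contacts.

**Corollary 2.** As $\omega\beta\to0$,
$$1-o(1)\le\frac{\sigma_{\rm flat}}{\sqrt{\beta/\omega}}\le\sqrt\pi+o(1),\qquad\qquad \frac{\sigma_{\rm round}}{\beta}\longrightarrow\frac4{\sqrt3}.$$

*Proof.* The first statement follows from Theorem 1 and the bouncing ball of Section II. The second follows from Theorems 2 and 4. ∎

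A tolerance calibrated on a head-on impact is thus too large, for round bodies in the worst geometry, by a factor of order $(\omega\beta)^{-1/2}$.

## VI. Conclusion

A single delayed contact can create net energy for any positive delay. Nevertheless, a damped assembly of such contacts has a safe tolerance that depends only on its relaxation times and its contact frequency.

For flat contacts, this tolerance has the same order as the threshold of one bouncing ball, and the planar thresholds produce closed orbits in every bounded polytope. For round contacts, glancing encounters lower the uniform tolerance to $4\beta/\sqrt3$ at leading order.

We have not determined the best constant for flat contacts, which lies between $1$ and $\sqrt\pi$. The force bound $\eta$ in Theorem 3 depends on the assembly and is not explicit. Tangential friction and the error of the numerical integrator are outside our model.

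## Appendix: Proofs

Taking $m=0$ in (4) gives $v\cdot\nabla\Psi(v)\ge\beta\,v\cdot Kv\ge0$. Integrating along rays, we obtain
$$\Psi(v)\ge\tfrac\beta2\,v\cdot Kv\ge0,\qquad\text{and hence}\qquad\nabla\Psi(0)=0.\tag{6}$$

**Proof of Lemma 1.** By (3),
$$[E]=-\Delta+\sum_i\int_0^t(\chi_i-m_i)y_i\dot y_i.$$
The last integrand vanishes outside the windows, and $y_i=0$ at the start of each window. The window of an entry therefore contributes $d^2/2$. A window with $y_i<0$ contributes a nonpositive amount. This proves the first inequality.

For the second, put $f_i=\nabla\gamma_i(x_i)\cdot B_i\ddot q$, so that $|f_i|\le|B_i\ddot q|$. Multiply (3) by $\ddot q$, integrate, and use $\nabla^2U_0\preceq K$:
$$A^2\le-[\dot q\cdot\nabla U_0+\Psi(\dot q)]+\int_0^t\dot q\cdot K\dot q-\sum_i\int_0^tm_i(y_i+\beta_i\dot y_i)f_i.\tag{7}$$
We bound the last sum in three parts.

*Springs with $y_i>0$.* Here $\ddot y_i\le f_i$ by concavity of $\gamma_i$, so
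$$-y_if_i\le\dot y_i^2-\frac{d}{dt}(y_i\dot y_i).$$
Integrate this over the part of each component of $\{y_i>0\}$ where $m_i=1$. For an entry, the lower endpoint contributes $d\,\dot y_i(a+\tau)\le d\,u$. This also covers the case where that part is empty, since its two endpoint terms then cancel. All other endpoint terms vanish, except at times $0$ and $t$. The total is at most
$$D_2-\Big[\sum_i(y_i)_+\dot y_i\Big]+\sum_i\int_0^t m_i\dot y_i^2.$$

*Springs with $y_i<0$.* These act only on windows, where $\|y_i\|_{L^2}\le H\|\dot y_i\|_{L^2}$. By the Cauchy–Schwarz inequality and the frequency bound, they contribute at most $HYA$.

*Dashpots.* In the same way, these contribute at most $A\big(\sum_i\int_0^t\beta_i^2m_i\dot y_i^2\big)^{1/2}\le A\sqrt{\delta\Delta}$.

Inserting the three bounds in (7) gives the claim. ∎

**Proof of Lemma 2.** Let $I$ be an entry of contact $i$, and let $\mu$ be the maximum of $|\dot y_i|$ on its closure. Put $b=|\dot y_i(t)|$ if $t\in I$, and $b=0$ otherwise. If $t\notin I$, then $y_i$ vanishes at both ends of $I$, so $\dot y_i$ vanishes in $I$ by Rolle's theorem. In both cases,
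$$\mu^2\le b^2+2\int_I|\dot y_i\ddot y_i|\le b^2+H\mu^2+\int_Im_i\dot y_i^2+\int_I\ddot y_i^2.$$
Since $\ddot y_i=B_i\ddot q$, summing over the entries and using the frequency bound gives $(1-H)\sum\mu^2\le Z$. Finally, $d\le H\mu$ and $u\le\mu$. ∎

**Proof of Lemma 3.** Entries with $\tau=0$ contribute nothing. Consider an entry $I$ with $\tau>0$. Drop the index $i$, and measure time $s$ from the start of $I$. Put
$$\ell=\min(|I|,7\tau),\qquad\alpha=\|\dot y\|_{L^2(\tau,\ell)},\qquad w=\|\ddot x\|_{L^2(0,\ell)}.$$
Let $b=|B\dot q(t)|$ if $I$ contains the final time, and $b=0$ otherwise. We show that
$$d\le\sqrt\tau\big(\sqrt\lambda\,\alpha+28Hw+\sqrt H\,b\big),\qquad\sqrt\tau\,u\le\alpha+28Hw+\sqrt H\,b.\tag{8}$$
The lemma then follows from Minkowski's inequality, because $\sum\alpha^2\le Y^2$, $\sum w^2\le A^2$ and $\sum b^2\le|\dot q(t)|^2$.

Suppose first that $\ell<7\tau$ and $y(\ell)>0$. Then $I$ contains the final time, and $|\dot y|\le|\dot x|\le b+\sqrt\ell\,w$ on $I$. This gives (8).

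We may thus assume that $\ell=7\tau$ or $y(\ell)=0$. Let $\bar x$ be the affine function equal to $x$ at $0$ and $\ell$, and put $\xi=x-\bar x$ and $\bar y=\gamma(\bar x)$. On $[0,\ell]$,
$$|\dot\xi|\le\sqrt\ell\,w,\qquad|\xi|\le\tfrac12\ell^{3/2}w.$$
For a round contact, $x$ and $\bar x$ lie in the closed ball of radius $R$. Hence $|\dot{\bar x}|\le2R/\ell$ and
$$\dot y-\dot{\bar y}=-(x\cdot\dot\xi+\xi\cdot\dot{\bar x})/R.$$
For a flat contact, $\dot y-\dot{\bar y}=\dot\xi$. In both cases, $\bar y$ is a concave polynomial of degree at most two, it agrees with $y$ at $0$ and $\ell$, and
$$|\dot y-\dot{\bar y}|\le2\sqrt\ell\,w.\tag{9}$$
With $\bar\alpha=\|\dot{\bar y}\|_{L^2(\tau,\ell)}$, we claim that
$$\bar y(\tau)^2\le\lambda\tau\bar\alpha^2,\qquad\tau\,\dot{\bar y}(\tau)_+^2\le\bar\alpha^2.\tag{10}$$
There are two cases.

- *Case $\ell=7\tau$.* Expanding the affine function $\dot{\bar y}$ in Legendre polynomials on $[\tau,7\tau]$ gives, for all $s$,
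$$\dot{\bar y}(s)^2\le\frac1{6\tau}\Big(1+\frac{(s-4\tau)^2}{3\tau^2}\Big)\bar\alpha^2.$$
Since $\bar y(\tau)=\tau\dot{\bar y}(\tau/2)$, we obtain (10) with the constants $61/72<\lambda$ and $2/3<1$.

- *Case $y(\ell)=0$.* Here $\bar y=g\,s(\ell-s)$ with $g\ge0$. Put $\theta=1-2\tau/\ell$. Then $\bar\alpha^2=g^2\ell^3(1+\theta^3)/6$ and
$$\bar y(\tau)^2=\frac34\,\frac{1-\theta^2}{1-\theta+\theta^2}\,\tau\bar\alpha^2\le\lambda\tau\bar\alpha^2.\tag{11}$$
The inequality, with equality at $\theta=2-\sqrt3$, follows from
$$2(1-\theta+\theta^2)-\sqrt3(1-\theta^2)=(2+\sqrt3)(\theta-2+\sqrt3)^2.$$
Moreover, $\tau\dot{\bar y}(\tau)_+^2=\frac12g^2\ell^3\theta_+^2(1-\theta)$. This vanishes for $\theta\le0$, and is at most $\frac2{27}g^2\ell^3\le\bar\alpha^2$ for $\theta>0$.

By (9), we have $\bar\alpha\le\alpha+2\ell w$, $d\le\bar y(\tau)+2\tau\sqrt\ell\,w$ and $u\le\dot{\bar y}(\tau)_++2\sqrt\ell\,w$. Together with (10) and $\tau\le\ell\le7H$, these give (8). ∎

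**Proof of Proposition 1.** *(i)* Take
$$\varepsilon=\frac\beta2,\qquad\kappa=\frac{H(H+\beta)}{2(1-H)}.$$
Since $\beta\le\delta$, we have $\frac\beta2A\sqrt{\delta\Delta}\le\frac\delta4(\Delta+\beta A^2)$. Lemmas 1 and 2, together with $\Delta\ge\beta Y^2$, then give
$$[L]\le-\frac\beta2\Big(1-\frac\delta2-\frac H2\Big)(Y^2+A^2)+\kappa\big(Y^2+A^2+|\dot q(t)|^2\big).$$
This is (5) with $c=\frac\beta2(1-\frac\delta2-\frac H2)-\kappa$. We have $c>0$ provided that
$$H^2<\beta\big(1-\tfrac52H-\tfrac12\delta\big).\tag{12}$$

Put $x=\sqrt\delta\in(0,1]$. By hypothesis, $H^2/\beta\le(1+5x)^{-2}$ and $H\le x/(1+5x)$. So (12) follows from
$$(1+5x)^2\big(1-\tfrac12x^2\big)-\tfrac52x(1+5x)=1+\tfrac{15}2x+12x^2-5x^3-\tfrac{25}2x^4>1.$$
Finally, $c>0$ gives $\kappa<\beta/2-\beta^2/4$. Hence $\kappa+\varepsilon^2/2\le\beta/2-\beta^2/8\le3/8$.

*(ii)* Here $H\le3\beta\le3\delta$. By enlarging $C_0$, we may assume $\delta$ smaller than any given absolute constant. Apply $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$ to the first bound of Lemma 3. For an absolute constant $C_1$, independent of $C_0$, this gives
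$$\tfrac12D_1\le(1+\delta-C_0\delta)\beta Y^2+C_1\beta\delta A^2+C_1\beta|\dot q(t)|^2.$$
For small $\delta$, Lemmas 1 and 3 also give
$$[W]\le5Y^2-\tfrac12A^2+\delta\Delta+|\dot q(t)|^2.$$

Take $\varepsilon=2(C_1+1)\beta\delta$ and $\kappa=C_1\beta+\varepsilon$. For small $\delta$, we have $\varepsilon\le\beta\le1$ and $\kappa+\varepsilon^2/2\le3/8$. Using $\Delta\ge\beta Y^2$, we obtain
$$[L]\le(10C_1+12-C_0)\,\beta\delta Y^2-\beta\delta A^2+\kappa|\dot q(t)|^2.$$
For $C_0\ge10C_1+13$, this is (5) with $c=\beta\delta$. ∎

**Proof of Proposition 2.** *(a)* On a bounded trajectory, $L$ and $\dot q$ are bounded. So (5) gives $\ddot q\in L^2(0,\infty)$. For every $T>0$,
$$|\dot q(t)|\le\frac{|q(t+T)-q(t)|}{T}+\sqrt T\,\|\ddot q\|_{L^2(t,\infty)}.$$
Letting $t\to\infty$ and then $T\to\infty$ shows that $\dot q\to0$.

It follows that $\dot y_i\to0$. Also $(m_i-\chi_i)y_i\to0$, since windows begin at zeros of $y_i$ and have length at most $H$. By (3) and (6), $\ddot q+\nabla U(q)\to0$. Averaging over $[t,t+1]$ and using $\dot q\to0$ gives $\nabla U(q(t))\to0$.

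*(b)* By concavity, $y_i(q+\varepsilon v)\le y_i(q)+\varepsilon\nabla y_i\cdot v$. The function $\frac12(\cdot)_+^2$ is nondecreasing and has a $1$-Lipschitz derivative. With the frequency bound for the whole system, this yields
$$U(q+\varepsilon v)\le U(q)+\varepsilon v\cdot\nabla U(q)+\tfrac12\varepsilon^2\big(v\cdot Kv+|v|^2\big).$$
By (6) and $\varepsilon\le\beta$, we get $L\ge U(q+\varepsilon\dot q)+\frac12(1-\varepsilon^2)|\dot q|^2$. Every trajectory has frequency at most $\omega$, so (5) implies
$$U\big(q(t)+\varepsilon\dot q(t)\big)+\tfrac18|\dot q(t)|^2\le L(0)\quad\text{for all }t.\tag{13}$$
Since $U$ tends to infinity with $|q|$, every trajectory is bounded, and it comes to rest by (a).

If $q^*$ is the only critical point of $U$, then every trajectory converges to $(q^*,0)$, and $q^*$ is the strict global minimum of $U$. As the initial state tends to $(q^*,0)$, the value $L(0)$ tends to $U(q^*)$. So (13) also gives Lyapunov stability. ∎

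**Proof of Lemma 4.** We use the following standard facts [12, Ch. 6]. For almost every initial state, the elastic billiard in $\Pi$ is defined for all times. Its collisions are transversal, do not accumulate, and avoid the intersections of the hyperplanes. The flow preserves Lebesgue measure on $\Pi\times\{|v|<1\}$.

By the Poincaré recurrence theorem, we can choose such a trajectory $z(t)$, starting at $z_0=(q_0,v_0)$ with $q_0\in\operatorname{int}\Pi$, and times $T_k\to\infty$ with $z(T_k)\to z_0$. We may also require that $v_0\ne0$ lie in no proper subspace spanned by normals of $\Pi$.

Let $t_j\to\infty$ be the collision times and $n_j$ the unit normals. The component of the velocity orthogonal to all $n_j$ is constant, so it vanishes because $\Pi$ is bounded. By the choice of $v_0$, the normals $n_1,\dots,n_J$ span $\mathbb R^n$ for some $J$.

Let $O_j$ be the product, from left to right, of the linear reflections with normals $n_1,\dots,n_j$, with $O_0=I$. Put $\tilde n_j=O_{j-1}n_j$. Since $\tilde n_j-n_j\in\operatorname{span}(n_1,\dots,n_{j-1})$, the vectors $\tilde n_1,\dots,\tilde n_J$ also span $\mathbb R^n$.

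We claim that the vectors $(t_j\tilde n_j,\tilde n_j)$, $j\ge1$, span $\mathbb R^{2n}$. Suppose that $\tilde n_j\cdot(t_ja+b)=0$ for all $j$. Then $\tilde n_j\cdot a\to0$. Let $j_k$ be the number of collisions before $T_k$. For large $k$, the next $J$ collisions have the normals $n_1,\dots,n_J$, so
$$\tilde n_{j_k+j}=O_{j_k}\tilde n_j,\qquad1\le j\le J.$$
As $O_{j_k}$ is orthogonal, there is a constant $C'$, independent of $k$, such that
$$|a|\le C'\max_{j\le J}|\tilde n_{j_k+j}\cdot a|.$$
The right side tends to zero. Thus $a=0$, and then $b=0$, which proves the claim.

Let $\Phi(z,r)$ be the state at a fixed non-collision time $T$, for an initial state $z$ near $z_0$ and restitutions $r$ near $\mathbf 1$. This map is smooth. Unfolded by the reflections, the elastic trajectory is a straight line, and a change of $r_j$ adds a velocity along $\tilde n_j$ at time $t_j$. So, up to a fixed isometry, $\partial\Phi/\partial r_j$ at $(z_0,\mathbf 1)$ is a nonzero multiple of $((T-t_j)\tilde n_j,\tilde n_j)$. By the claim, $\partial_r\Phi(z_0,\mathbf 1)$ is onto when $T$ is large. Fix such a $T$.

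By the implicit function theorem, for large $k$ there is $r$, arbitrarily close to $\mathbf 1$, with $\Phi(z(T_k),r)=z(T)$ and with $\partial_r\Phi$ onto at that point. Take $z^*=z(T)$ and $T^*=T_k>T$. Follow the elastic trajectory from $z^*$ to $z(T_k)$, and then use the restitutions $r$ for a time $T$. This returns to $z^*$, and $G$ is a submersion already in these last restitutions. ∎

**Proof of Lemma 5.** Choose the unit of time so that $\beta=1$ and $k_1=\delta^2$. The force is central, so the angular momentum $J>0$ about the peg is conserved. While $y>0$, we have $|x|^2=1-2y$ and
$$\ddot y=-\frac{\dot y^2+J^2}{1-2y}-\delta^2m\,(y+\dot y)(1-2y).$$
The substitution $y=J^2\varphi/2$ gives
$$\ddot\varphi=-\frac{2+J^2\dot\varphi^2/2}{1-J^2\varphi}-\delta^2m\,(\varphi+\dot\varphi)(1-J^2\varphi).$$
This equation is smooth in $(\delta^2,J^2)$ near $(0,0)$.

Start with $\varphi(0)=0$ and $\dot\varphi(0)=2T$, and switch the contact on at $\tau=(\sqrt3-1)T$. For $\delta=J=0$, the solution is $\varphi(s)=s(2T-s)$, which vanishes transversally at $s=2T$. The exit time $T_e$ is therefore smooth in $(T,\delta^2,J^2)$. The change of kinetic energy over the encounter is $\frac14\delta^2J^4F$, where
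$$F=\tfrac12\varphi(\tau)^2-\int_\tau^{T_e}\dot\varphi^2.$$

For $\delta=J=0$ we are in the equality case of (11), so
$$F=\Big(\frac{\lambda\tau}2-1\Big)\int_\tau^{2T}\dot\varphi^2.$$
As a function of $T$, this has a simple zero where $\tau=2/\lambda=4/\sqrt3$. By the implicit function theorem, $F=0$ has a smooth solution $T(\delta^2,J^2)$, with
$$\tau=4/\sqrt3+O(\delta^2+J^2).$$
For $J\le\delta$, these encounters preserve the speed and satisfy the stated bound on the delay.

Now fix a small $\delta>0$ and let $J\to0$. The speed is $J(1+O(J^2))$, and $x=x(0)+O(J)$ during the encounter. The change of velocity is
$$\tfrac12\delta^2J^2\Big(x(0)\int_\tau^{T_e}(\varphi+\dot\varphi)+O(J)\Big).$$
At $\delta=J=0$ we have $\tau<T$ and $T>3$, so the integral is at least $\frac23T^3-T^2>0$. It remains positive for small $\delta$ and $J$.

The angle of deflection is thus nonzero and continuous in $J$, and it tends to zero with $J$. It therefore takes the value $2\pi/N$ for every large $N$, at values of $J$ that tend to zero. The penetration is $O(J^2)$. ∎
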